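# The single-letter father region is not optimal, even for noiseless quantum broadcast channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis, Hayden and Li gave a single-letter achievable region for entanglement-assisted communication over a quantum broadcast channel and raised the possibility that it is the capacity region. This is shown to be false even for noiseless channels, meaning isometries that leak nothing to an environment. The counterexample is a pair of $d$-dimensional lines coupled by a random diagonal unitary that is revealed to both receivers. Up to additive constants, its single-letter sum rate is $2\log d$ and its sum capacity is $\frac52\log d$. More generally, the assisted capacity region is determined to within a universal additive constant for every two-receiver channel obtained from a bipartite graph by this random-phase construction. In that class, $5/4$ is asymptotically the largest ratio of the two sum rates. Over all channels with $m\ge2$ receivers, the worst-case scaling factor between the single-letter region and the capacity region is exactly $m$. For $m\ge3$ this remains true over noiseless channels.

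## I. Introduction

Deterministic broadcast channels are among the few multi-user channels whose capacity is completely understood. The sender chooses an edge $(y_1,y_2)$ of a bipartite graph, and each of two receivers sees one endpoint. Marton and Pinsker [1], [2] found a single-letter formula for the capacity region, which is a special case of Marton's general inner bound [3].

Dupuis, Hayden and Li [4] found a quantum counterpart of that inner bound. Suppose the sender shares entanglement with each receiver of a channel $\mathcal N^{A'\to B_1B_2}$. For every input state $\phi^{A_1A_2A'}$, their father protocol achieves the classical rates

$$
\begin{aligned}
R_1&\le I(A_1;B_1),\qquad R_2\le I(A_2;B_2),\\
R_1+R_2&\le I(A_1;B_1)+I(A_2;B_2)-I(A_1;A_2),
\end{aligned}\tag{1}
$$

or equivalently quantum rates half as large. They proved that the regularization of (1) is the capacity region, and that no regularization is needed for classical deterministic channels. They also mentioned the conjecture that it is never needed.

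Several classical results cast doubt on the conjecture for noisy channels. Region (1) has no analogue of the superposition variable [5] in Marton's full region. Gohari, El Gamal and Anantharam [6] showed that omitting this variable can lose rate even on a degraded channel. Geng, Gohari, Nair and Yu [7] found two different channels on which Marton's sum rate is superadditive. Recently Huang, Liu and Liu [8] showed that even the full region is suboptimal, with a certified gap of order $10^{-6}$. These results concern classical auxiliary variables. They do not bound (1), whose auxiliary systems are quantum and obey no known dimension bound; see [9] for this difficulty. They also depend on noise.

A noiseless quantum broadcast channel is an isometry from the sender to the receivers. Capacity regions are known for Hadamard isometries with at most one receiver assisted [10], and for unassisted quantum transmission over the coherent Blackwell channel [11]. To our knowledge, (1) has not previously been shown to fall short of the assisted capacity region for any channel.

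Here we show that it falls short by a constant factor on a noiseless channel with two receivers. We take the deterministic example of [4] and divide its environment between the receivers. For every underlying graph, we determine the assisted capacity region of the resulting channel to within an additive constant. We also show that, up to a constant, the sum rate in (1) is no better than that of serving one receiver alone. For large complete graphs, a code of length two improves on this by a factor approaching $5/4$, and no family of graphs with growing capacity does better. The same analysis shows that assisted sum capacity is not additive on noiseless channels. Finally, we show that the $m$-receiver region of [4] can miss the capacity region by a factor approaching $m$, which is the most that time-sharing allows.

Section II fixes notation, Section III defines the channels, and Section IV explains the argument informally. Section V treats one channel use and Section VI treats many. The counterexample is evaluated in Section VII. Section VIII deals with more receivers, and Section IX lists what remains open.

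## II. Background and notation

All systems are finite-dimensional and all logarithms are natural. We write $H$ for entropy and $I$ for mutual information. For $j\in\{1,2\}$ put $\bar j=3-j$. For classical variables put $\imath(u)=-\log p(u)$ and $\imath(u|v)=-\log p(u|v)$.

For any finite random variables $T,U,V$,

$$
\mathbb E\big[1\{T=t\}\,\imath(U|V)\big]\le \Pr[T=t]\,H(U|V,T=t)+1/e. \tag{2}
$$

This follows from $p(u|v)\ge p(t|v)\,p(u|v,t)$ and $-x\log x\le1/e$.

### A. Rate regions

Alice sends independent messages to Bobs $1,\dots,m$, and shares unlimited entanglement with each Bob separately. We use the capacity region of [4] with every quantum rate doubled, and call it $\mathcal C(\mathcal N)$. By teleportation and superdense coding, these are the rates for classical messages.

The *father region* $\mathcal F(\mathcal N)$ is the closed convex hull of the nonnegative vectors $R$ for which some state $\phi^{A_1\cdots A_mA'}$ gives

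$$
\sum_{j\in\mathcal K}R_j\le\sum_{j\in\mathcal K}I(A_j;B_j)-J(A_{\mathcal K})
\quad\text{for all }\mathcal K\subseteq\{1,\dots,m\}. \tag{3}
$$

Here $J(A_{\mathcal K})=\sum_{j\in\mathcal K}H(A_j)-H(A_{\mathcal K})$. The state may be mixed, and the $A_j$ may have any finite dimensions.

For $m=2$, (3) is (1). In that case we write $\Delta(\phi)$ for the sum-rate bound in (1), and $F_\Sigma$ and $C_\Sigma$ for the largest values of $R_1+R_2$ in $\mathcal F$ and $\mathcal C$.

We use two results on assisted communication.

- For $m=2$, $\mathcal C(\mathcal N)$ is the closed convex hull of $\bigcup_n\frac1n\mathcal F(\mathcal N^{\otimes n})$ [4, Theorems 2 and 3].
- The assisted capacity to Bob $j$ alone is $C_j=\max_{\phi^{AA'}}I(A;B_j)$ [12].

Taking all but one of the $A_j$ trivial shows that $\mathcal F$ contains the simplex with intercepts $C_1,\dots,C_m$. Since $\mathcal C\subseteq\prod_j[0,C_j]$, every channel satisfies

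$$
\mathcal C(\mathcal N)\subseteq m\,\mathcal F(\mathcal N). \tag{4}
$$

## III. Phase channels

Let $G\subseteq\mathcal Y_1\times\mathcal Y_2$ be the nonempty edge set of a finite bipartite graph. Let $X_j$ be a system with orthonormal basis $\mathcal Y_j$. The input $A'$ is the subspace of $X_1X_2$ spanned by the vectors $|y\rangle=|y_1\rangle|y_2\rangle$ with $y\in G$.

Let $\theta=(\theta_y)_{y\in G}$ consist of independent uniform cube roots of unity. The *phase channel* $\mathcal N_G$ is the isometry

$$
|y\rangle\longmapsto|y_1\rangle^{X_1}|y_2\rangle^{X_2}\otimes
3^{-|G|/2}\sum_\theta\theta_y\,|\theta\rangle^{K_1}|\theta\rangle^{K_2}, \tag{5}
$$

with outputs $B_j=X_jK_j$.

The states of $K_1K_2$ attached to different edges are orthonormal. Discarding $K_1K_2$ would therefore leave a classical deterministic channel, as in the example of [4]. With these registers delivered, each Bob sees the following process: a random $\theta$ is drawn, the unitary $|y\rangle\mapsto\theta_y|y\rangle$ is applied, and he receives $X_j$ together with $\theta$. Random entangling phases whose description is given to the receiver were used for point-to-point separations in [13], [14].

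Measuring the input in the edge basis produces $Y=(Y_1,Y_2)$, whose law we call $p$. The joint state of $A_1A_2Y$ is the same whether this measurement precedes or follows the phases. For an input $\phi^{A_1A_2A'}$, define

$$
\begin{aligned}
c_j(\phi)&=H(A_jY_j)-\mathbb E_\theta H(A_jX_j),\\
g_j(\phi)&=H(A_jY)-\mathbb E_\theta H(A_jX_j).
\end{aligned}\tag{6}
$$

Entropies involving $X_j$ are always evaluated after the phases have acted.

The quantity $c_j$ measures the coherence that survives for Bob $j$. It is the average relative entropy between the state of $A_jX_j$ and that state dephased on $X_j$. By data processing, discarding part of $A_j$ cannot increase it.

We use the same definitions for $n$ channel uses, with $X_j,Y_j,B_j$ replaced by $X_j^n,Y_j^n,B_j^n$.

## IV. Overview of the argument

Take $G=[d]\times[d]$, where $[d]=\{1,\dots,d\}$. Suppose Alice puts a basis state $|w\rangle$ in $X_1$ and an arbitrary qudit in $X_2$. Bob 1 reads $w$. Bob 2's qudit undergoes the unitary $\operatorname{diag}(\theta_{w,1},\dots,\theta_{w,d})$, which he could undo if he knew $w$.

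In a second use, Alice exchanges the two roles and keeps the same $w$. Each Bob has now read $w$, so each recovers his qudit exactly. Superdense coding turns each qudit into a message of size $d^2$, and $w$ is a further message for Bob 1. The rates per use are

$$
(R_1,R_2)=\left(\tfrac32\log d,\ \log d\right), \tag{7}
$$

with no error. Pairing a channel with its mirror image in this way is a familiar classical device [7].

The work lies in showing that no single-use state can imitate this code, however large its auxiliary systems are. After random phases, the entanglement across a cut is roughly the smaller of the two dephased entropies. Coherence therefore survives on only one side. Which side is smaller can vary from one part of the state to another, so we record it in a random variable $T$. The resulting estimate has an error independent of all dimensions. It can thus be applied when the auxiliary systems contain the outputs of all the other channel uses, and this gives the capacity converse as well.

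## V. One-shot bounds

We begin with three inequalities that do not depend on the distribution of the phases.

**Lemma 1.** *For any number of uses of a phase channel, any input state and $j=1,2$,*

$$
I(A_j;B_j)\le H(Y_j)+c_j, \tag{8}
$$
$$
\Delta\le H(Y_j)+g_j+c_{\bar j}, \tag{9}
$$
$$
\Delta\le I(Y_1;Y_2)+g_1+g_2. \tag{10}
$$

*Proof.* In Bob $j$'s marginal, $K_j$ is classical and independent of $A_j$. Dephasing gives $H(X_j)\le H(Y_j)$, so

$$
I(A_j;B_j)=\mathbb E_\theta I(A_j;X_j)\le I(A_j;Y_j)+c_j. \tag{11}
$$

This proves (8).

Because $Y_2$ is classical,

$$
I(A_2;Y_2)-I(A_1;A_2)\le I(A_2;Y_2|A_1)\le H(Y_2|A_1)\le H(Y_1|A_1)+H(Y_2|A_1Y_1).
$$

Add $I(A_1;Y_1)+c_1+c_2$, and use (11) and $g_1=c_1+H(Y_2|A_1Y_1)$. This gives (9) for $j=1$, and the other case is symmetric.

Finally, (11) can be written as $I(A_j;B_j)\le H(A_j)+H(Y_j)-H(A_jY)+g_j$. Strong subadditivity and the classicality of $Y$ give

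$$
H(A_1Y)+H(A_2Y)\ge H(Y)+H(A_1A_2Y)\ge H(Y)+H(A_1A_2),
$$

and (10) follows. ∎

For a unit vector $|\varphi\rangle^{L_1L_2}$, let $\operatorname{Ent}(\varphi)=H(\varphi^{L_1})$. Let $\tau_1,\tau_2$ be density operators whose supports contain those of $\varphi^{L_1},\varphi^{L_2}$. Measure the commuting observables $-\log\tau_1$ on $L_1$ and $-\log\tau_2$ on $L_2$. We write $\Gamma(\varphi;\tau_1,\tau_2)$ for the expected value of the *smaller* outcome.

**Lemma 2.**

(a) $\operatorname{Ent}(\varphi)\le\Gamma(\varphi;\tau_1,\tau_2)+1$.

(b) *Let $|\varphi_y\rangle^{L_1L_2}$ be orthonormal, let $p$ be a positive probability distribution, and put $\sigma_j=\sum_yp(y)\varphi_y^{L_j}$. For independent uniform cube roots of unity $\theta_y$,*

$$
\mathbb E_\theta\operatorname{Ent}\Big(\sum_y\theta_y\sqrt{p(y)}\,|\varphi_y\rangle\Big)
\ge\sum_yp(y)\,\Gamma(\varphi_y;\sigma_1,\sigma_2)-\tfrac32 .
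$$

Part (b) is a form of Page's estimate [15] for arbitrary spectra. A minimum of two spectra also governs random tensor networks with non-flat links [16]. Appendix A proves the lemma directly.

**Theorem 1.** *For every input $\phi^{A_1A_2A'}$ to one use of a phase channel, there is a random variable $T\in\{1,2\}$, jointly distributed with $Y$, such that*

$$
c_j\le\mu_j+2,\qquad g_j\le\mu_1+\mu_2+\tfrac52\qquad(j=1,2), \tag{12}
$$

*where $\mu_j=\mathbb E\big[1\{T=j\}\,\imath(Y_j|Y_{\bar j})\big]$.*

One should think of $T$ as naming the receiver for whom coherence survives.

*Proof.* First suppose that $\phi$ is pure. Omitting edges of probability zero, write

$$
|\phi\rangle=\sum_y\sqrt{p(y)}\,|\varphi_y\rangle,\qquad
|\varphi_y\rangle=|\phi_y\rangle^{A_1A_2}|y_1\rangle^{X_1}|y_2\rangle^{X_2}.
$$

Put $L_j=A_jX_j$. The operator $\sigma_j$ of Lemma 2(b) is then the state of $A_jY_j$.

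Draw $Y$ from $p$ and measure $-\log\sigma_1$ and $-\log\sigma_2$ on $\varphi_Y$, with outcomes $S_1,S_2$. Set $T=1$ if $S_1\ge S_2$ and $T=2$ otherwise. The smaller outcome is $S_{\bar T}$. Hence, using Lemma 2(b),

$$
H(A_jY_j)=\mathbb ES_j,\qquad
\mathbb E_\theta H(A_jX_j)\ge\mathbb ES_{\bar T}-\tfrac32. \tag{13}
$$

Condition on $Y=y$. Let $\tau_j$ be the block of $\sigma_j$ in which $X_j=y_j$, divided by its trace $p(y_j)$. Then $S_j=\imath(y_j)+S_j'$, where $S_j'$ is the outcome of measuring $-\log\tau_j$.

Let $M$ be the coefficient matrix of $\varphi_y$ across $L_1:L_2$. We have $\tau_1\ge p(y_2|y_1)MM^\dagger$, so $\|\tau_1^{-1/2}M\|_\infty^2\le1/p(y_2|y_1)$, with the inverse taken on the support. Therefore

$$
\mathbb E\big[e^{S_1-S_2}\,\big|\,Y=y\big]
=\frac{p(y_2)}{p(y_1)}\operatorname{Tr}\big[M^\dagger\tau_1^{-1}M\,\tau_2^{\mathsf T}\big]
\le\frac1{p(y_1|y_2)}.
$$

Thus $Z=S_1-S_2-\imath(Y_1|Y_2)$ satisfies $\mathbb Ee^Z\le1$. Since $\max(z,0)\le e^{z-1}$, (13) yields

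$$
c_1\le\mathbb E\big[1\{T=1\}(S_1-S_2)\big]+\tfrac32\le\mu_1+\tfrac1e+\tfrac32\le\mu_1+2.
$$

The same argument bounds $c_2$.

Next, apply Lemma 2(a) to each $\varphi_y$ with its operators $\tau_1,\tau_2$:

$$
H(A_jY)=H(Y)+\sum_yp(y)\operatorname{Ent}(\varphi_y)\le H(Y)+\mathbb ES'_{\bar T}+1.
$$

Together with (13), this gives

$$
g_j\le\mathbb E\big[\imath(Y)-\imath(Y_{\bar T})\big]+\tfrac52=\mu_1+\mu_2+\tfrac52.
$$

Now let $\phi$ be mixed, with purifying system $D$. Apply the pure case once to the auxiliary pair $(A_1,A_2D)$ and once to $(A_1D,A_2)$. This gives two candidates for $T$. Both satisfy the bounds on the original $c_1$ and $c_2$, because adjoining $D$ cannot decrease these quantities. The first satisfies the bound on $g_1$, and the second satisfies the bound on $g_2$. The candidate with the larger value of $\mu_1+\mu_2$ therefore satisfies all four bounds. ∎

To evaluate the single-letter sum rate, define

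$$
\kappa(G)=\max_{p,\,j}\big[H(Y_j)+H(Y_j|Y_{\bar j})\big],
$$

where $p$ ranges over distributions on $G$.

**Theorem 2.** *Every phase channel satisfies*

$$
\kappa(G)\le\max(C_1,C_2)\le F_\Sigma(\mathcal N_G)\le\kappa(G)+7.
$$

*Proof.* Take the input $\sum_y\sqrt{p(y)}\,|y\rangle^A|y\rangle^{A'}$. For each $\theta$, the state of $AX_1X_2$ is pure and that of $X_1X_2$ is diagonal with law $p$. Hence $I(A;B_j)=H(Y)+H(Y_j)-H(Y_{\bar j})$, which proves the first inequality. The second was noted in Section II.

For the third, (10) and Theorem 1 give

$$
\Delta\le I(Y_1;Y_2)+2\,\mathbb E\,\imath(Y_T|Y_{\bar T})+5.
$$

For either value of $j$, we have $\imath(y_1)+\imath(y_2)-\imath(y)=\imath(y_j)-\imath(y_j|y_{\bar j})$. Use this identity with $j=T$, and then apply (2) four times:

$$
\begin{aligned}
\Delta&\le\mathbb E\big[\imath(Y_T)+\imath(Y_T|Y_{\bar T})\big]+5\\
&\le\sum_{t=1}^2\Pr[T=t]\big[H(Y_t|T=t)+H(Y_t|Y_{\bar t},T=t)\big]+\tfrac4e+5.
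\end{aligned}
$$

Each bracket is at most $\kappa(G)$, and $4/e<2$. ∎

## VI. The i.i.d. capacity region

Let $Y$ be a random edge of $G$. Call a finite random variable $W$ a *star variable* for $Y$ if, given each value of $W$, at least one of $Y_1,Y_2$ is constant.

For $\gamma\ge0$, let $\mathcal S_\gamma(G)$ be the set of nonnegative pairs satisfying

$$
\begin{aligned}
R_j&\le H(Y_j)+H(Y_j|W)+\gamma\qquad(j=1,2),\\
R_1+R_2&\le\min_jI(W;Y_j)+2H(Y_1|W)+2H(Y_2|W)+\gamma
\end{aligned}\tag{14}
$$

for some random edge $Y$ and some star variable $W$.

**Theorem 3.** *Every phase channel satisfies*

$$
\mathcal S_0(G)\subseteq\mathcal C(\mathcal N_G)\subseteq\mathcal S_6(G).
$$

The region $\mathcal S_\gamma$ is defined by a classical optimization of bounded size. To see this, put $h_j=H(Y_j|W)$. The sum constraint is the pair of inequalities

$$
R_1+R_2\le H(Y_j)+h_j+2h_{\bar j}+\gamma\qquad(j=1,2). \tag{15}
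$$

Choose $T=T(W)$ so that $Y_{\bar T}$ is determined by $W$. Replacing $W$ by its function $(T,Y_{\bar T})$ leaves a star variable and cannot decrease $h_1$ or $h_2$. Only distributions of $(T,Y)$ are therefore needed, and $\mathcal S_\gamma$ is compact. It is also convex: a mixing variable can be included in $W$, and $H(Y_j)$ is concave.

*Proof of achievability.* Fix $(W,Y)$ and define

$$
|\phi_w\rangle=\sum_y\sqrt{p(y|w)}\,|y_1\rangle^{A_1}|y_2\rangle^{A_2}|y\rangle^{A'}.
$$

One coordinate of $y$ is constant in this sum. The state is therefore a product across $A_1X_1:A_2X_2$, and it remains so after any choice of phases.

Take a codebook $w^n(1),\dots,w^n(N)$ and a uniform index $V$. Prepare $\bigotimes_i\phi_{w_i(V)}$, and let $\widehat A_j$ consist of $A_j^n$ and a classical copy of $V$. Given $V$ and the phases, $A_j^nX_j^n$ is pure and its marginal on $X_j^n$ is diagonal. Hence

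$$
I(\widehat A_1;\widehat A_2)=\log N,\qquad
I(\widehat A_j;B_j^n)=I(V;Y_j^n)+2H(Y_j^n|V). \tag{16}
$$

Put $\chi_j=I(W;Y_j)$ and fix $\delta\in(0,1)$. Let $N_j$ be a power of two with $\frac1n\log N_j\to(1-\delta)\chi_j$, taking $N_j=1$ if $\chi_j=0$. Set $N=\max_jN_j$. For each $j$, divide the indices into blocks of size $N_j$.

Draw all codeword letters independently from the law of $W$. By Shannon's random coding theorem, $V$ can be decoded from $Y_j^n$ and its block number with vanishing expected error. By Chebyshev's inequality, $\frac1nH(Y_j^n|V)\to h_j$ in probability. Some sequence of codebooks therefore has both properties for both $j$. For this sequence, Fano's inequality gives $I(V;Y_j^n)\ge\log N_j-o(n)$.

Insert (16) into (1) for $\mathcal N_G^{\otimes n}$ and divide by $n$. Letting $n\to\infty$ and then $\delta\to0$ gives the individual bounds $\chi_j+2h_j$ and the sum bound $\min_j\chi_j+2h_1+2h_2$. These are (14) with $\gamma=0$.

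*Proof of the converse.* Fix an input $\phi^{A_1A_2A'^n}$. For each $i$, construct a single-use input $\phi_i$ as follows. Measure the inputs before position $i$ in the edge basis, and make two copies of the result $Y^{<i}$. Send the inputs after position $i$ through the channel. The auxiliary systems of $\phi_i$ are

$$
A_{j,i}=A_j\,Y^{<i}\,B_j^{>i}\qquad(j=1,2).
$$

The entropies of the phase registers cancel in (6), so

$$
\begin{aligned}
g_j(\phi_i)&=\mathbb E_\theta\big[H(A_jY^{\le i}X_j^{>i})-H(A_jY^{<i}X_j^{\ge i})\big],\\
c_j(\phi_i)&\ge\mathbb E_\theta\big[H(A_jY_j^{\le i}X_j^{>i})-H(A_jY_j^{<i}X_j^{\ge i})\big].
\end{aligned}
$$

For the inequality we discarded $Y_{\bar j}^{<i}$ from $A_{j,i}$. Both right-hand sides telescope, giving

$$
g_j(\phi)=\sum_ig_j(\phi_i),\qquad c_j(\phi)\le\sum_ic_j(\phi_i).
$$

Apply Theorem 1 to $\phi_i$, and let $W_i$ be the resulting star variable $(T,Y_{\bar T})$ at position $i$. By (2), the corresponding $\mu_j$ is at most $H(Y_{j,i}|W_i)+1/e$.

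Now choose a position uniformly at random. Let $Y$ be the edge at that position, and let $W$ consist of the position and its star variable. Then

$$
\tfrac1nH(Y_j^n)\le H(Y_j),\qquad
\tfrac1nc_j(\phi)\le h_j+\tfrac52,\qquad
\tfrac1ng_j(\phi)\le h_1+h_2+\tfrac72. \tag{17}
$$

By (8) and (9), every rate pair given by $\phi$, divided by $n$, satisfies the individual bounds in (14) and the bounds (15) with $\gamma=6$. Since $\mathcal S_6(G)$ is closed and convex, the regularized converse of [4] finishes the proof. ∎

**Corollary 1.** *Every phase channel satisfies $C_\Sigma\le\frac54F_\Sigma+7$.*

*Proof.* Take $W=(T,Y_{\bar T})$. Average the two bounds (15) and use $H(Y_j)\le H(Y_j|T)+\log2$. This bounds $R_1+R_2-6-\log2$ by the average over $t$ of

$$
\tfrac12\big[H(Y_1)+H(Y_2)\big]+\tfrac32H(Y_t|Y_{\bar t}),
$$

evaluated in the distribution conditioned on $T=t$. In that distribution, put $k_j=H(Y_j)+H(Y_j|Y_{\bar j})\le\kappa(G)$. The expression equals

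$$
\tfrac34k_t+\tfrac14k_{\bar t}+\tfrac12H(Y_t|Y_{\bar t}).
$$

Since $H(Y_t|Y_{\bar t})\le k_t/2$, it is at most $\frac54\kappa(G)$, and $\kappa(G)\le F_\Sigma$ by Theorem 2. ∎

## VII. The complete graph example

**Theorem 4.** *Let $d\ge2$ and $\ell=\log d$.*

(a) *For $G=[d]\times[d]$,*

$$
2\ell\le F_\Sigma\le2\ell+7,\qquad \tfrac52\ell\le C_\Sigma\le\tfrac52\ell+6.
$$

*In particular, $\mathcal F\ne\mathcal C$ for $d\ge2^{21}$, and $C_\Sigma/F_\Sigma\to5/4$ as $d\to\infty$. Moreover, $\mathcal C$ contains all nonnegative pairs with*

$$
2R_1+R_2\le4\ell,\qquad R_1+2R_2\le4\ell,\qquad R_1+R_2\le\tfrac52\ell, \tag{18}
$$

*and every pair in $\mathcal C$ satisfies (18) with $12$ added to the right-hand sides.*

(b) *Let $\mathcal N$ and $\mathcal N'$ be the phase channels of $[d]\times[d^2]$ and $[d^2]\times[d]$. Then*

$$
C_\Sigma(\mathcal N)+C_\Sigma(\mathcal N')\le8\ell+12,\qquad
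C_\Sigma(\mathcal N\otimes\mathcal N')\ge9\ell.
$$

Part (b) concerns the capacity itself, so it does not depend on any choice of formula. By contrast, the assisted sum capacity of a classical deterministic channel is $\log|G|$ [4], which is additive.

*Proof.* (a) Here $\kappa(G)=2\ell$, so Theorem 2 gives the bounds on $F_\Sigma$.

The nonzero vertices of (18) are $(2\ell,0)$, $(\frac32\ell,\ell)$ and their mirror images. The first is achieved by fixing $X_2$ to a known basis state and using superdense coding on $X_1$. The second is (7).

For the converse, every star variable has $h_1+h_2\le\ell$, and $H(Y_j)\le\ell$. Theorem 3 gives

$$
R_j\le\ell+h_j+6,\qquad R_1+R_2\le\ell+h_j+2h_{\bar j}+6.
$$

Adding these gives $2R_j+R_{\bar j}\le4\ell+12$. Averaging the second over $j$ gives $R_1+R_2\le\frac52\ell+6$. Finally, $\frac52\ell>2\ell+7$ when $\ell>14$, which holds for $d\ge2^{21}$.

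(b) For $[d]\times[d^2]$, every star variable has $2h_1+h_2\le2\ell$, and $H(Y_2)\le2\ell$. Thus (15) with $j=2$ gives $C_\Sigma(\mathcal N)\le4\ell+6$. The same holds for $\mathcal N'$ by symmetry.

On $\mathcal N\otimes\mathcal N'$, use the code of Section IV with the same $w\in[d]$ on the two $d$-dimensional lines. Each Bob reads $w$ and recovers a system of dimension $d^2$. The sum rate is $4\ell+4\ell+\ell$. ∎

## VIII. More receivers

We now show that the factor in (4) is sharp. The construction uses superposition coding [5] for receivers of very different strengths.

**Theorem 5.** *For all integers $m\ge2$ and $q\ge3$, there is a classical $m$-receiver channel, with all $C_j>0$, such that*

$$
\sum_{j=1}^m\frac{R_j}{C_j}\le1+\frac m{\log q}\qquad\text{for every }R\in\mathcal F, \tag{19}
$$

*whereas*

$$
\Big(1-\frac2q\Big)\Big(1-\frac{\log2}{\log q}\Big)(C_1,\dots,C_m)\in\mathcal C. \tag{20}
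$$

*For $m\ge3$ there is also an isometric channel with these properties. Consequently, the least $\lambda$ such that $\mathcal C\subseteq\lambda\mathcal F$ for all $m$-receiver channels is $m$. For $m\ge3$ the same holds among isometric channels.*

We need the following fact about hashing. Its proof, in Appendix B, is a standard calculation from privacy amplification [17].

**Lemma 3.** *Let $X$ be classical and $A$ quantum. Let $v$ be a random function, independent of $XA$, with $\Pr[v(x)=v(x')]\le1/q$ whenever $x\ne x'$. Then every fixed function $f$ with values in $\mathbb Z_q$ satisfies*

$$
H(v(X)|A,v)\ge H(f(X)|A)-\log2.
$$

*Proof of Theorem 5.* The channel measures its input to obtain $x\in\mathbb Z_q^m$. For each $j$, it independently draws a uniform function $u_j:\mathbb Z_q^{j-1}\to\mathbb Z_q$ and forms

$$
Z_j=x_j+u_j(x_1,\dots,x_{j-1}).
$$

Bob $j$ receives $(u_j,Z_j)$ with probability $p_j=q^{j-m-1}$, and an erasure symbol otherwise. Thus $C_j=p_j\log q$. Two distinct values of $(x_1,\dots,x_j)$ give the same $Z_j$ with probability at most $1/q$.

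*The father region.* Suppose a nonnegative $R$ satisfies (3) for some state. Put $r_j=I(A_j;Z_j|u_j)$, so that $R_j\le I(A_j;B_j)=p_jr_j$. The constraint for the full set of receivers forces

$$
\sum_jI(A_j;A_{>j})=J(A_1\cdots A_m)\le\sum_jp_j\log q\le\frac{\log q}{q-1}\le1.
$$

Put $e_j=H(Z_j|A_{>j},u_j)$ and $e_0=0$. Then

$$
\begin{aligned}
e_j&=I(A_j;Z_j|A_{>j},u_j)+H(Z_j|A_{\ge j},u_j)\\
&\ge r_j-I(A_j;A_{>j})+e_{j-1}-\log2.
\end{aligned}
$$

The first term is bounded by the chain rule and data processing. For $j\ge2$, the second is bounded by Lemma 3, because for each fixed $u_{j-1}$ the variable $Z_{j-1}$ is a function of $(x_1,\dots,x_j)$. For $j=1$ the second term is nonnegative, and the $\log2$ can be omitted.

Summing over $j$ and using $e_m\le\log q$ gives

$$
\sum_jr_j\le\log q+1+(m-1)\log2\le\log q+m,
$$

which proves (19).

*The code.* Encode message $j$ into the sequence $x_j^n$, using independent uniformly random codebooks of rates $R_j=(1-2/q)\,p_j\log(q/2)$. Bob $j$ looks for the unique tuple of messages $1,\dots,j$ that agrees with his unerased outputs.

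A wrong tuple has the correct $(x_1,\dots,x_j)$ at a given position with probability at most $1/q$. It therefore agrees with an unerased output with probability at most $2/q$, independently across positions. With probability tending to one, there are at least $n(p_j-o(1))$ unerased positions. Also,

$$
\sum_{i\le j}R_i\le\frac{q-2}{q-1}\,p_j\log(q/2).
$$

A union bound shows that the average error of every receiver vanishes. Teleportation converts this classical code into an assisted quantum code at half the rates, which proves (20).

*Removing the environment.* Let $m\ge3$. Take an isometric extension of the channel and embed its environment in qutrits. Encode each qutrit by the threshold scheme of Cleve, Gottesman and Lo [18],

$$
|a\rangle\longmapsto\frac1{\sqrt3}\sum_{b\in\mathbb Z_3}|b\rangle|b+a\rangle|b+2a\rangle,
$$

and give the three shares to Bobs 1, 2 and 3. The new channel is an isometry.

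The map from a qutrit to any one of its shares is completely depolarizing. Each Bob's marginal channel is therefore changed only by appending a fixed state. So $\mathcal F$ and the $C_j$ are unchanged, and the code still works.

Letting $q\to\infty$ in (19) and (20), and recalling (4), proves the last two claims. ∎

## IX. Discussion

Dupuis, Hayden and Li asked how closely quantum information theory resembles classical information theory once entanglement is free. For broadcast channels, the resemblance already fails in the absence of noise. On a classical deterministic channel, (1) is exact and the sum capacity is additive. On phase channels, both statements fail by amounts proportional to the logarithm of the input dimension.

For a pure input to a two-receiver isometry, $\Delta=H(B_1B_2)+H(B_1)+H(B_2)-2H(A_1B_1)$. Optimizing at a fixed output state gives the entanglement of purification, which was recently shown not to be additive [19], [20]. That result does not by itself separate the regions, since the state of the channel input is also optimized in (1). Our gain comes from correlating the inputs of different uses.

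Three questions remain open.

1. We have not determined the worst-case factor over all isometries with two receivers. It lies between $5/4$ and $2$, and Corollary 1 applies only to the sum rate of phase channels.
2. The channels of Theorem 5 have very unequal individual capacities. That theorem determines the worst scaling of the whole region, but not the worst ratio of unweighted sum rates.
3. All of our codes gain by letting several receivers decode the same classical information. We have not shown that (1) remains suboptimal once a classical superposition variable is added. Indeed, (14) has that form, and it would be interesting to know whether such a region is close to capacity for every two-receiver isometry.

## Appendix A. Proof of Lemma 2

Identify a bipartite vector with its coefficient matrix $M$. Choose the basis of $L_2$ to diagonalize $\tau_2$ in part (a) and $\sigma_2$ in part (b), so that transposes can be omitted.

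For $0<t\le1$, let $P_j=P_j(t)$ project onto the eigenvalues of $\tau_j$ that are at most $t$. Integrating eigenvalue by eigenvalue gives

$$
\operatorname{Ent}(\varphi)+1=\int_0^1\operatorname{Tr}\min(MM^\dagger,t)\,\frac{dt}t,
\qquad
\Gamma(\varphi;\tau_1,\tau_2)=\int_0^1\|P_1MP_2\|_2^2\,\frac{dt}t. \tag{21}
$$

(a) Let $r_j(t)$ be the number of eigenvalues of $\tau_j$ exceeding $t$, so that $\int_0^1r_j(t)\,dt=1$. The matrix $M-P_1MP_2$ has rank at most $r=r_1+r_2$. By the Eckart–Young theorem, the squared singular values of $M$ beyond the largest $r$ sum to at most $\|P_1MP_2\|_2^2$. Hence

$$
\operatorname{Tr}\min(MM^\dagger,t)\le\|P_1MP_2\|_2^2+t\,\big(r_1(t)+r_2(t)\big).
$$

Integrating against $dt/t$ gives $\operatorname{Ent}(\varphi)+1\le\Gamma+2$.

(b) Define $P_j$ from $\sigma_j$. Let $M_y$ be the coefficient matrix of $\sqrt{p(y)}\,|\varphi_y\rangle$, and put

$$
M=\sum_y\theta_yM_y,\qquad N_y=P_1M_yP_2,\qquad N=P_1MP_2.
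$$

Orthonormality gives $\|M\|_2=1$ for every $\theta$. Since $\sum_yM_yM_y^\dagger=\sigma_1$ and $\sum_yM_y^\dagger M_y=\sigma_2$,

$$
\sum_yN_yN_y^\dagger\le P_1\sigma_1,\qquad\sum_yN_y^\dagger N_y\le P_2\sigma_2.
$$

The expectation of $\theta_a\bar\theta_b\theta_c\bar\theta_d$ is one if $(a,c)=(b,d)$ or $(a,c)=(d,b)$, and zero otherwise. The terms common to both cases are nonnegative, so

$$
\mathbb E\operatorname{Tr}(NN^\dagger)^2
\le\operatorname{Tr}\Big(\sum_yN_yN_y^\dagger\Big)^2+\operatorname{Tr}\Big(\sum_yN_y^\dagger N_y\Big)^2
\le\sum_{j=1}^2\operatorname{Tr}P_j\sigma_j^2.
$$

Each singular value of $N$ is at most the corresponding singular value of $M$. Also, $\min(x,t)\ge x-x^2/(4t)$ for $x\ge0$. It follows that

$$
\mathbb E\operatorname{Tr}\min(MM^\dagger,t)
\ge\sum_y\|P_1M_yP_2\|_2^2-\frac1{4t}\sum_{j=1}^2\operatorname{Tr}P_j\sigma_j^2.
$$

Integrate against $dt/t$. An eigenvalue $\lambda>0$ of $\sigma_j$ contributes

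$$
\lambda^2\int_\lambda^1\frac{dt}{4t^2}\le\frac\lambda4
$$

to the subtracted term, so that term integrates to at most $1/2$. The claim follows from (21). ∎

## Appendix B. Proof of Lemma 3

Write the state of $XA$ as $\sum_x|x\rangle\langle x|\otimes\rho_x$. Put $\rho=\sum_x\rho_x$ and $\tau_z=\sum_{x:f(x)=z}\rho_x$. For each $x$,

$$
\mathbb E_v\sum_{x':v(x')=v(x)}\rho_{x'}\le\rho_x+\rho/q\le\tau_{f(x)}+\rho/q.
$$

The logarithm is operator concave and operator monotone, so

$$
\begin{aligned}
H(v(X)A\,|\,v)&=-\sum_x\mathbb E_v\operatorname{Tr}\Big[\rho_x\log\sum_{x':v(x')=v(x)}\rho_{x'}\Big]\\
&\ge-\sum_z\operatorname{Tr}\big[\tau_z\log(\tau_z+\rho/q)\big]\\
&\ge H(f(X)A)-\log2.
\end{aligned}
$$

The last step is the nonnegativity of relative entropy with respect to the state $\bigoplus_{z\in\mathbb Z_q}\frac12(\tau_z+\rho/q)$. Singular operators are handled by adding $\varepsilon I$ inside each logarithm and letting $\varepsilon\to0$. Subtracting $H(A)$ completes the proof. ∎
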